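# Optimal Approximation Ratios for Minimum-ℓ₁ Redesign of Directed Spreading Networks under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—Making an epidemic network stable, dissipative or mesh stable with the least reduction of its contact rates is a non-convex problem. We determine how well it can be approximated in polynomial time, for the mean-field SIS model on directed networks with a cost that is linear in the removed rates. If each rate may be reduced by at most a fraction $\delta<1$, a geometric program comes within the factor $\delta^{-1}\ln\frac1{1-\delta}$ of the optimum. We prove that, under the Unique Games Conjecture, every smaller constant is NP-hard to achieve, even if only stability is required. We then allow links to be removed entirely and require a mesh-stability gain of at most $\gamma$, with recovery rates normalized to at most one. Here we give an algorithm, polynomial in the input size and $\gamma$, with ratio $(1+o(1))\ln\gamma$ as $\gamma\to\infty$, independently of the network size. We prove a matching lower bound under the same conjecture. The same threshold holds for the $L_2$ gain if its bound may be exceeded by a factor $1+o(1)$.

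**Index Terms**—Spreading Networks, Topology Design, Dissipativity, Mesh Stability, Hardness of Approximation.

## I. Introduction

Contact restrictions are expensive, so a basic task in epidemic control is to meet a stability or robustness requirement while changing the contact network as little as possible. Welikala, Lin and Antsaklis [1], building on [2], pose this task for grouped SIS networks. Each inter-group rate must stay within a prescribed fraction of its nominal value, and the redesigned network must be dissipative and scalable mesh stable. Their solution combines sufficient linear matrix inequalities (LMIs) with a surrogate objective. This leaves open how close to the least costly design their method, or any efficient method, can come.

The known convex approach uses the logarithms of the rates as variables. The requirements are then convex [3], and costs that are convex in these variables lead to geometric programs [4], [5]. The total removed rate, however, is concave in them. For the related problem of finding the nearest stable nonnegative matrix, efficient methods are known in the maximum norm and the induced $1$- and $\infty$-norms [6], while the Frobenius norm can have exponentially many local minima [7].

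For all-or-nothing link removal, spectral radius minimization is NP-hard [8] and has polylogarithmic approximations on undirected graphs [9]. Guarantees for SIR models appear in [10], [11]. On directed graphs, unlimited removal contains the feedback arc set problem. Constant-factor approximation of that problem is hard under the Unique Games Conjecture (UGC) [12], [13], and the recent preprint [14] removes this assumption for the equivalent vertex version.

Two challenges remain for the problem in [1].

- **(C1)** When reductions are limited, no cycle can be broken. Lower bounds based on the survival of some path or cycle do not apply.
- **(C2)** When reductions are unlimited, a guarantee that is independent of the network size must come from the robustness requirement.

Our contributions, for linear costs in the mean-field model, are as follows.

1. For every reduction limit $\delta\in(0,1)$, we show that the best polynomial-time ratio under UGC is exactly
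$$\alpha(\delta)\triangleq\frac1\delta\ln\frac1{1-\delta}.$$
The upper bound (Theorem 1) is an elementary consequence of [3]–[5]. The lower bound (Theorem 3) is our main result.
2. For arbitrary limits and a mesh-stability gain bound $\gamma$, we achieve the ratio $\ln\gamma+O(\ln\ln\gamma)$ in time polynomial in the input size and $\gamma$. An $L_2$ gain bound is met up to a factor $1+O(1/\ln\gamma)$ (Theorem 2).
3. Under UGC, the leading term $\ln\gamma$ is optimal for either gain, even if the algorithm may return a network of gain $\gamma^2$ (Theorem 3).

To our knowledge, matching bounds were not known in either regime. The reduction follows the framework of [17], [18], [20]. Its new ingredient is a multi-scale test that separates Lyapunov weights that can jump from those that must vary continuously.

Section II collects preliminaries, and Section III proves the inequality behind the test. Section IV formulates the design problem, and Section V solves it. Section VI gives consequences, and Section VII concludes.

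## II. Preliminaries

### A. Notations

Inequalities between vectors or matrices are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for induced norms, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. The *influence* of one of several independent arguments on a function is the expected variance of the function when only that argument is resampled. For vector-valued functions, we sum over components.

### B. Unique Games

A *unique game* is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $\{1,\dots,n\}$ on each edge. A labeling $L$ satisfies $e=(u,v)$ if $\pi_e(L(v))=L(u)$. The *value* is the largest fraction of edges that one labeling satisfies. We take all vertices of $V$ to have equal degree, which does not change the following conjecture [16].

**Assumption 1 (UGC [15]).** For every $\zeta>0$ there is an $n$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

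### C. The Invariance Principle

**Proposition 1 ([18]; vector form in [19]).** Let $X$ be a centered random vector with finite support, and let $X'$ be a centered Gaussian vector with the same covariance. For every Lipschitz $\Phi:\mathbb R^b\to\mathbb R$, degree $d_0$ and $\eta>0$, there is a $\tau>0$ such that the following holds for all $n$.

Let $Q$ be an $\mathbb R^b$-valued polynomial of degree at most $d_0$ in $n$ vector arguments, affine in each. Suppose that, on independent copies of $X$, we have $\mathbb E|Q|^2\le2$ and all influences are at most $2\tau$. Then replacing these copies by independent copies of $X'$ changes $\mathbb E\Phi(Q)$ by at most $\eta$.

## III. Increments on Lifted Networks

### A. Two Kernels on a Cycle

Fix an odd $k\ge3$ and put $K=k^2$. Let $m$ be a positive multiple of $8$, and let $0<\nu\le m^{-2}$. On $\mathbb Z_K$, let $S$ be the Markov kernel $a\mapsto a+1$ and let $\Pi$ be uniform resampling. Define a symmetric *noise kernel* and a directed *drift kernel* by
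$$
T_0=\Big(1-\nu-\frac\nu K\Big)I+\frac\nu2(S+S^\top)+\frac\nu K\Pi,\qquad
T_m=(1-\sigma_m)I+\sigma_mS,\qquad \sigma_m=\frac{m^2\nu}{48k}. \tag{1}
$$
Let $\chi(a)=(e^{\mathrm i\theta a})_\theta$, where $\theta=2\pi j/K$ for $1\le j\le(K-1)/2$. Its real and imaginary parts span the mean-zero functions on $\mathbb Z_K$. The *Gaussian pair* of a kernel $T$ is the centered Gaussian vector with the same real covariance as $(\chi(a),\chi(b))$, where $a$ is uniform and $b\sim T(a,\cdot)$.

The drift kernel moves with probability proportional to $m^2$. Its Gaussian pair can nevertheless be joined by only $m$ noise steps.

**Lemma 1.** There are jointly Gaussian $g_0,\dots,g_m$ such that every $(g_{j-1},g_j)$ is a Gaussian pair of $T_0$, and $(g_0,g_m)$ is a Gaussian pair of $T_m$.

*Proof.* Since $K$ is odd, both Gaussian pairs consist of standard circular complex Gaussians, independent across $\theta$. Their correlations at $\theta$ are the eigenvalues
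$$\cos\phi=1-\nu(K^{-1}+1-\cos\theta),\qquad \omega=1-\sigma_m+\sigma_me^{\mathrm i\theta},$$
where $0<\phi<\pi/2$. It suffices to find, for each $\theta$, complex unit vectors $u_0,\dots,u_m$ with $\langle u_j,u_{j-1}\rangle=\cos\phi$ and $\langle u_m,u_0\rangle=\omega$.

Put $t=|1-\omega|\le1/2$. We have $K^{-1}+1-\cos\theta=k^{-2}+\frac12|1-e^{\mathrm i\theta}|^2\ge|1-e^{\mathrm i\theta}|/k$. Hence
$$t\le m^2(1-\cos\phi)/48\le m^2\phi^2/96. \tag{2}$$

Write $\omega=|\omega|e^{\mathrm i\varphi}$ and $b=\operatorname{Im}\omega/(\operatorname{Re}\omega+\operatorname{Im}\omega)\in[0,2t]$. Then $1-b+\mathrm ib$ has argument $\varphi$. For orthonormal $u,u'$, consider the five unit vectors
$$
u,\quad \sqrt{1-b}\,u+\sqrt b\,u',\quad e^{\mathrm i\varphi}\big(\sqrt{1-b}\,u-\mathrm i\sqrt b\,u'\big),\quad e^{\mathrm i\varphi}u,\quad \omega u+\sqrt{1-|\omega|^2}\,u'.
$$
Their consecutive inner products are $\sqrt{1-b}$, $|1-b+\mathrm ib|$, $\sqrt{1-b}$ and $|\omega|$. All are real and at least $1-2t$. Since $1-\cos x\ge x^2/3$ on $[0,\pi/2]$, each of the four connecting arcs has length at most $\sqrt{6t}$, which is at most $m\phi/4$ by (2).

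Divide each arc into $m/8$ equal pieces. A piece has length $2x\le2\phi$ and a midpoint $v$. Between its endpoints insert the unit vector $(\cos\phi/\cos x)v+v'$, where $v'$ is orthogonal to $u$ and $u'$. This vector has inner product $\cos\phi$ with both endpoints. The resulting sequence has exactly $m$ steps. ∎

### B. Lifting the Kernels to a Unique Game

We use the standard composition of [17]. Given a game, let $\mathcal X=V\times\mathbb Z_K^n$. For a doubly stochastic kernel $T$, draw a pair $(i,j)\in\mathcal X^2$ as follows.

1. Choose $u\in U$ with probability proportional to its degree.
2. Choose independent uniform edges $e=(u,v)$ and $e'=(u,v')$.
3. Choose $a$ uniformly in $\mathbb Z_K^n$, and $b\sim T^{\otimes n}(a,\cdot)$.
4. Set $i=(v,a\circ\pi_e)$ and $j=(v',b\circ\pi_{e'})$.

Both $i$ and $j$ are uniform, so the transition matrix $\widehat T$ from $i$ to $j$ is doubly stochastic. Its transpose is the lift of $T^\top$. We write $\mathbb E_0$ and $\mathbb E_m$ for expectations over the pairs obtained from $T_0$ and $T_m$. For functions $\psi^+,\psi^-:\mathcal X\to\mathbb R$, put
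$$\Delta=\psi^+(j)-\psi^+(i),\qquad d=\psi^-(j)-\psi^+(i). \tag{3}$$

**Proposition 2.** Fix $k,m,\nu$ and $\varepsilon,B,\eta>0$. There is a $\zeta>0$, independent of $n$, such that for every game of value at most $\zeta$ and all $\psi^\pm$,
$$\mathbb E_m\big[(\Delta-\varepsilon)_+\mathbf 1_{\{\Delta\le B\}}\big]\le m\,\mathbb E_0\big(|d|-\varepsilon/m\big)_++\eta. \tag{4}$$

*Proof.* Reduce $(\psi^+,\psi^-)$ modulo $2B$ and round both components to a fine grid on that circle. This gives $\Psi:\mathcal X\to\Lambda$ for a finite set $\Lambda$. We will construct $\Lambda$-valued variables $Z_0,\dots,Z_m$ with two properties, each up to an arbitrarily small error in total variation:

- Every $(Z_{l-1},Z_l)$ has the law of $(\Psi(i),\Psi(j))$ under $T_0$.
- $(Z_0,Z_m)$ has the law of $(\Psi(i),\Psi(j))$ under $T_m$.

This suffices. Let $|\cdot|_\circ$ be distance on the circle. Along $Z_0^+,Z_1^-,Z_2^+,\dots,Z_m^+$, the triangle inequality gives
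$$\big(|Z_m^+-Z_0^+|_\circ-\varepsilon\big)_+\le\sum_{l=1}^m\big(|Z_l^\pm-Z_{l-1}^\mp|_\circ-\varepsilon/m\big)_+.$$
Every term is bounded by $B$. Take expectations, and use the symmetry of $\widehat T_0$, the bound $|d|_\circ\le|d|$, and $|\Delta|_\circ=\Delta$ for $0\le\Delta\le B$. This yields (4) once the grid is fine and the errors are small.

*Step 1: Polynomials.* Let $f_v(a)\in\mathbb R^\Lambda$ be the indicator vector of $\Psi(v,a)$. Let $F_u(a)$ be the average of $f_v(a\circ\pi_e)$ over the edges $e=(u,v)$. Then $F_u$ takes values in the probability simplex, and the law of $(\Psi(i),\Psi(j))$ is the matrix
$$\mathbb E\big[F_u(a)F_u(b)^\top\big]. \tag{5}$$

Expand $F_u$ as a real polynomial that is affine in each $\chi(a_l)$. Multiply its degree-$r$ part by $\vartheta^r$, where $0<\vartheta<1$. This is an averaging operation, so the result is still simplex-valued. On mean-zero functions, $T_0$ and $T_m$ have norm at most some $\varrho<1$. Thus each entry of (5) changes by at most $\sup_r\varrho^r(1-\vartheta^{2r})$, which tends to zero as $\vartheta\to1$.

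Now discard the degrees above $d_0$ and call the result $Q_u$. The $L_2$ error is at most $\vartheta^{d_0}$. Euclidean projection $P$ onto the simplex does not increase this error. We can therefore fix $\vartheta$ and then $d_0$ so that replacing $F_u$ by $PQ_u$ changes (5) as little as we wish, for both kernels.

*Step 2: Influences.* Given $\tau>0$, call $u$ *exceptional* if some coordinate $l$ has influence greater than $\tau$ on $Q_u$. Influence is convex, and is at most one for each $f_v$. So for at least a fraction $\tau/2$ of the edges $e=(u,v)$ at an exceptional $u$, coordinate $\pi_e^{-1}(l)$ has influence at least $\tau/2$ on the part of $f_v$ of degree at most $d_0$.

Each $v$ has at most $2d_0/\tau$ such coordinates. Label $v$ by one of them at random, if there is one, and label $u$ by $l$. In expectation this satisfies a fraction at least $\tau^2/(4d_0)$ of the edges at each exceptional $u$. Hence $u$ is exceptional with probability at most $4d_0\zeta/\tau^2$.

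*Step 3: The chain.* Apply Proposition 1 with $X=(\chi(a_1),\chi(b_1))$, the polynomial $(Q_u(a),Q_u(b))$, and each entry of the Lipschitz map $(p,p')\mapsto(Pp)(Pp')^\top$. Choose $\tau$ to work for both kernels, and then choose $\zeta$ by Step 2. For each kernel, (5) is now arbitrarily close to the same expression with $PQ_u$ evaluated on $n$ independent Gaussian pairs.

Finally, draw $u$ and $n$ independent copies of the sequence in Lemma 1. Conditionally on these, draw the $Z_l$ independently from the distributions $PQ_u(g_l)$. They have both required properties. ∎

**Remark 1.** Subdividing a Gaussian perturbation into small rotations is an idea of Kindler and O'Donnell [21]. Lemma 1 adapts it to a non-reversible kernel.

## IV. Problem Formulation

### A. Spreading Network Model

As in [1], consider
$$\dot x_i=-r_ix_i+(1-x_i)\Big(\sum_jM_{ij}x_j+w_i\Big),\qquad x_i\in[0,1],\quad w_i\ge0, \tag{6}$$
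with $M\ge0$. For uncertain recovery rates, $r_i$ is the lower bound. We choose the time unit so that $0<r_i\le1$. Put $R=\operatorname{diag}(r_i)$ and, when $\rho(R^{-1}M)<1$, put $G=(R-M)^{-1}$. The following facts are standard.

**Proposition 3.** If $\rho(R^{-1}M)<1$, the $L_2$ gain of (6) from $w$ to $x$ is $\|G\|_2$, and its peak-to-peak gain in the maximum norm is $\|G\|_\infty$. Otherwise both gains are infinite. If $\|G\|_\infty\le\gamma$, then
$$\max_ix_i(t)\le\gamma e^{-t/\gamma}\max_ix_i(0)+\gamma\max_i\sup_{t'}w_i(t'). \tag{7}$$

*Proof.* By comparison, $x$ is bounded by the solution of $\dot y=(M-R)y+w$ with $y(0)=x(0)$. From zero initial state, the response to $\epsilon w$, divided by $\epsilon$, tends to $y$ on bounded intervals as $\epsilon\to0$. The gains thus equal those of this positive linear system. They are its static gains when it is stable [23], and infinite otherwise.

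For $h=G\mathbf 1$ we have $\mathbf 1\le h\le\gamma\mathbf 1$ and $(M-R)h=-\mathbf 1\le-h/\gamma$. Comparison with multiples of $h$ gives (7). ∎

Thus $\|G\|_2\le\gamma$ expresses dissipativity with supply rate $\gamma^2|w|^2-|x|^2$. The bound $\|G\|_\infty\le\gamma$ expresses scalable mesh stability with disturbance gain $\gamma$.

### B. Spreading Network Control Problem

**Problem 1.** The input consists of $R$, a nominal matrix $\bar M\ge0$, prices $c_{ij}\ge0$ and limits $\delta_{ij}\in[0,\delta]$, all rational. Choose $M_{ij}=(1-z_{ij})\bar M_{ij}$ with $0\le z_{ij}\le\delta_{ij}$ to minimize
$$J=\sum_{i,j}c_{ij}(\bar M_{ij}-M_{ij}),$$
subject to one or more of the following requirements:

- **Stability:** $\rho(R^{-1}M)\le1$.
- **Dissipativity:** $\rho(R^{-1}M)<1$ and $\|G\|_2\le\gamma$.
- **Mesh stability:** $\rho(R^{-1}M)<1$ and $\|G\|_\infty\le\gamma$.

Let $J^*$ be the optimal cost of a feasible instance. As usual in convex optimization, algorithms receive a tolerance $\xi\in(0,1)$, and their running time is polynomial in $\log(1/\xi)$. An algorithm has *ratio* $\alpha$ if its design respects the limits, costs at most $\alpha J^*+\xi$, and meets the required bounds with $1+\xi$ and $\gamma+\xi$ in place of the thresholds $1$ and $\gamma$.

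**Remark 2.** The fixed intra-group links of [1] have $\delta_{ij}=0$, and $\delta$ is the parameter $\delta_l$ there. Unit prices give the entrywise $\ell_1$ norm of $M-\bar M$. The prices $1/\bar M_{ij}$ give the design-effort metric of [1]. We omit rate increases, which never help. We also omit the constraint $\|M-\bar M\|_2\le\delta_2\|\bar M\|_2$, which is automatic when $\delta_2\ge\delta$.

## V. Optimal Approximation of the Design Problem

### A. Design under a Reduction Limit

**Theorem 1.** For $0<\delta<1$, Problem 1 has a polynomial-time algorithm with ratio $\alpha(\delta)$.

*Proof.* Put $y_{ij}=-\ln(1-z_{ij})$. The spectral radius is convex in $y$ [3]. So are the entries of $G=\sum_l(R^{-1}M)^lR^{-1}$, and hence both norms of $G$. Minimize $\sum c_{ij}\bar M_{ij}y_{ij}$ over the feasible $y$, which is a geometric program of the kind studied in [4], [5].

After enlargement by the tolerance, the feasible set has an efficient membership test. It also contains a box, with side length of polynomial bit size, at the corner of maximal reduction. The ellipsoid method therefore applies [24].

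On the allowed range, $z_{ij}\le y_{ij}\le\alpha(\delta)z_{ij}$. For the minimizer $y$ and an optimal design $y^*$, this gives
$$J\le\sum c_{ij}\bar M_{ij}y_{ij}\le\sum c_{ij}\bar M_{ij}y^*_{ij}\le\alpha(\delta)J^*.\qquad∎$$

### B. Design under a Gain Bound

For $\gamma\ge1$, let $\kappa$ be the least integer $\kappa\ge6$ with $e^{\kappa-3}\ge\kappa^2(\gamma+1)$. Then $\kappa=\ln\gamma+2\ln\ln\gamma+O(1)$ as $\gamma\to\infty$.

**Theorem 2.** Suppose that Problem 1 includes a gain bound, with arbitrary limits $\delta_{ij}\in[0,1]$. There is an algorithm, polynomial in the input size, $\gamma$ and $\log(1/\xi)$, that returns a design of cost at most $\kappa J^*+\xi$ such that

- $\|G\|_\infty\le\gamma+\xi$ if mesh stability is required;
- $\|G\|_2\le(\gamma+\xi)\kappa/(\kappa-1)$ if dissipativity is required.

*Proof.* Split each link into a fixed link of rate $(1-\delta_{ij})\bar M_{ij}$ and a parallel removable link of rate $\delta_{ij}\bar M_{ij}$. In this proof, $z_e\in[0,1]$ is the fraction removed from link $e$, with $z_e=0$ on fixed links. The cost is linear in $z$.

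A walk $W$ steps from row indices to column indices. Let $a(W)$ be the product of its link rates, each divided by the recovery rate of its row. Let $\bar a(W)=a(W)/r_j$, where $j$ is its last node. Write $z(W)$ for the sum of $z_e$ along $W$, with multiplicity. Then
$$G_{ij}(z)=\sum_{W:i\to j}\bar a(W)\prod_{e\in W}(1-z_e).$$

*A relaxation.* Put $l_0=\lceil8(\gamma+1)^2\rceil$ and $n_0=bl_0-1$, for an integer $b\ge2$ chosen below. Given $z$, round each entry up to a multiple of $1/(\kappa n_0)$ to obtain $\hat z$. Let $\mathcal W$ consist of the walks that have at most $n_0$ links, use only links with $z_e<1/\kappa$, and satisfy $\hat z(W)\le1-1/\kappa$. Define the affine matrix function
$$H_{ij}(u)=\sum_{W\in\mathcal W,\ W:i\to j}\bar a(W)\big(1-u(W)\big).$$
Its coefficients can be computed by dynamic programming over nodes, step counts and rounded lengths. We have $H(z)\ge0$. Since $\prod(1-u_e)\ge1-u(W)$, we also have $H(u)\le G(u)$ for every design $u$.

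*Accept* $z$ if $\|H(z)\|_p\le\gamma'\triangleq\gamma+\xi/2$ for each required $p$. Otherwise, there are nonnegative vectors $v,v'$ in the unit balls of the $p$-norm and its dual with $v'^\top H(z)v>\gamma+\xi/4$. The inequality $v'^\top H(u)v\le\gamma+\xi/4$ then separates $z$ from all designs of gain at most $\gamma+\xi/4$.

Those designs that also cost at most $J^*+\xi/\kappa$ contain a box with side length of polynomial bit size. Run the ellipsoid method, cutting by the objective at accepted points. It finds an accepted $z$ of cost at most $J^*+\xi/\kappa$.

*Rounding.* Output $z'_e=\min\{1,\kappa z_e\}$, which has the claimed cost. Consider walks with at most $n_0$ links, none of them fully removed. Call such a walk *short* if $\hat z(W)\le1-2/\kappa$. Call it *crossing* if it first exceeds this level at its last link. Both types lie in $\mathcal W$, and a crossing walk has $1-3/\kappa\le z(W)\le1-1/\kappa$.

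Let $Q$ be the matrix that sums $\bar a(W)\prod(1-z'_e)$ over short walks. Let $F$ sum $a(W)\prod(1-z'_e)$ over crossing walks. We have $\prod(1-z'_e)\le e^{-\kappa z(W)}$ and $a\le\bar a$, and $e^{-\kappa t}\le1-t$ on $[0,1-2/\kappa]$. Therefore
$$H(z)\ge Q+\frac{e^{\kappa-3}}\kappa F\ge Q+\kappa\gamma'F. \tag{8}$$

Let $G_l$ be the part of $G(z')$ due to walks with at most $l$ links, and put $G_{-1}=0$. Each such walk is short or begins with a crossing walk. Thus $G_l\le Q+FG_{l-1}$ for $l\le n_0$.

For $p=\infty$, induction and (8) give $G_l\mathbf 1\le Q\mathbf 1+\gamma'F\mathbf 1\le\gamma'\mathbf 1$. For $p=2$, (8) gives $\|Q\|_2\le\gamma'$ and $\|F\|_2\le1/\kappa$, so $\|G_l\|_2\le\gamma'\kappa/(\kappa-1)$.

*Long walks.* Let $A=R^{-1}M$ for the output design. Since $(l_0+1)A^{l_0}\le G_{n_0}^2$, we have $\|A^{l_0}\|_p\le1/2$. Hence $\rho(A)<1$ and $\|G(z')\|_p\le\|G_{n_0}\|_p/(1-2^{-b})$. A choice $b=O(\log(2\gamma/\xi))$ completes the proof. ∎

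**Remark 3.** Scaling up the solution of a path relaxation is a familiar rounding step; see [11] for SIR models. Here the gain bound holds from every starting node, so the estimate restarts after each crossing walk. This removes the dependence on the network size.

### C. Networks That Are Hard to Redesign

Fix $\varepsilon$ with $1/\varepsilon$ an integer of at least $100$. We treat two cases together. In both, $m_0\ge8$ is a power of two.

- **Case A ($\delta<1$).** Choose a rational $Y$ with $0<Y\le\ln\frac1{1-\delta}$, and choose $m_0\ge1/(1-\delta)$.
- **Case B ($\delta=1$).** Let $\gamma$ be large in terms of $\varepsilon$. Put $Y=\lfloor(1-\varepsilon)\ln\gamma\rfloor$, and take the least $m_0\ge5\ln\gamma$.

Let $k\ge3$ be the least odd integer with $K=k^2\ge Y/\varepsilon$. Define
$$
\beta=\frac YK\le\varepsilon,\qquad \ell=\frac{96k}{\varepsilon^2},\qquad \nu=(m_02^\ell)^{-2},\qquad q_m=\frac\varepsilon{2m^2}.
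$$
All sums over $m$ run over the $\ell$ scales $m_0,2m_0,\dots,2^{\ell-1}m_0$. With the kernels (1), put
$$
q=\sum_mq_m\le\varepsilon,\qquad s=\sum_mq_m\sigma_m=\frac\nu\varepsilon\le\frac12,\qquad \lambda=(1-15\varepsilon)s\beta.
$$

Given a unique game, form a network on two copies $\mathcal X^+,\mathcal X^-$ of $\mathcal X$:
$$
\bar M=\begin{bmatrix}\sum_mq_m\widehat T_m&4\widehat T_0\\4\widehat T_0&0\end{bmatrix},\qquad
R=\begin{bmatrix}(1+q-\lambda)I&0\\0&16I\end{bmatrix}. \tag{9}
$$
All prices are one. At the end we divide both matrices by $16$, so that $r_i\le1$. This multiplies gains by $16$ and preserves cost ratios. Until then we work with (9) and write $\hat J=J/|\mathcal X|$.

The idea is as follows. A good labeling places each node on the cycle $\mathbb Z_K$. One can then attenuate by $e^{-Y}$ once per lap, paying $1-e^{-Y}$. Without a good labeling, the attenuation must be spread out, and the same effect costs $Y$.

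**Lemma 2.** If the game has value at least $1-\zeta$ and $\zeta$ is small enough, there is a design that changes no diagonal entry and satisfies $\rho(R^{-1}M)<1$,
$$\hat J\le(1+17\varepsilon)(1-e^{-Y})\frac sK,\qquad \max\{\|G\|_2,\|G\|_\infty\}\le\frac{e^Y}{\nu\beta}.$$

*Proof.* Fix a labeling $L$ of that value. Give $i=(v,a)$ the position $p(i)=a_{L(v)}\in\{0,\dots,K-1\}$ in both copies. When the edges $e,e'$ of a lifted step are both satisfied, the position moves according to the underlying kernel.

Call $v$ *bad* if a step from $v$ uses an unsatisfied edge with probability greater than $\sqrt\zeta$. At most a fraction $2\sqrt\zeta$ of $V$ is bad. Multiply an off-diagonal rate by $e^{-Y}$ if the positions of its endpoints differ, as integers, by more than one, or if either endpoint lies over a bad vertex. Keep all other rates.

*Cost.* On satisfied edges, the position changes by more than one with probability $\sigma_m/K$ under $T_m$, and at most $2\nu/K$ under $T_0$. Thus
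$$\hat J\le(1-e^{-Y})\frac{s+16\nu}K+O(\sqrt\zeta).$$
Since $\nu=\varepsilon s$, the cost bound follows.

*Gain.* Put $h_i=e^{-\beta p(i)}$ and $\mu=\nu\beta=\varepsilon s\beta$. The ratio $t_{ij}=(1-z_{ij})h_j/h_i$ is always at most $e^\beta$, and at most $1$ if the position is unchanged. It is at most $e^{-\beta}$ on reduced links, and also whenever the position advances by one modulo $K$.

Noise changes the position with probability at most $2\nu$ on satisfied edges. For $i$ over a vertex that is not bad, and small $\zeta$, we obtain
$$\sum_j\widehat T_0(i,j)t_{ij}\le1+5\mu,\qquad \sum_mq_m\sum_j\widehat T_m(i,j)t_{ij}\le q-s\beta+2\mu.$$
Over a bad vertex, these sums are at most $e^{-\beta}\le1-\beta/2$ and $q$, respectively.

Take $\tilde h=(h,(1+6\mu)h/4)\le\mathbf 1$. In a $+$ row, both cases give
$$(M\tilde h)_i\le(1+q-s\beta+14\mu)h_i=(R\tilde h)_i-\mu h_i.$$
In a $-$ row,
$$(M\tilde h)_i\le4(1+5\mu)h_i=(R\tilde h)_i-4\mu h_i.$$
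Hence $(R-M)\tilde h\ge\mu e^{-Y}\mathbf 1$. This proves $\rho(R^{-1}M)<1$ and $\|G\|_\infty\le e^Y/\mu$.

Transposition reverses the drift, and the reduction rule is symmetric. The same argument with positions $K-1-p(i)$ therefore bounds $\|G^\top\|_\infty$. Finally, $\|G\|_2^2\le\|G\|_\infty\|G^\top\|_\infty$. ∎

**Lemma 3.** Let the game have value at most $\zeta$, with $\zeta$ small enough. Consider any design with $0\le z_{ij}\le\delta$. In Case A, assume $\rho(R^{-1}M)\le1+\varepsilon\lambda/6$. In Case B, assume that one of the two gains is at most $\gamma^2$. Then
$$\hat J\ge(1-18\varepsilon)\,Y\frac sK.$$

*Proof.* *Step 1: An averaged stability inequality.* Write a positive vector as $\tilde h=(e^{\psi^+},e^{\psi^-}/4)$, and use the notation (3). The inequality $M\tilde h\le R\tilde h$ reads
$$\sum_mq_m\sum_j\widehat T_m(i,j)(1-z)e^\Delta+\sum_j\widehat T_0(i,j)(1-z')e^d\le1+q-\lambda\quad\text{for all }i, \tag{10}$$
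$$\sum_i\widehat T_0(j,i)(1-z'')e^{-d}\le1\quad\text{for all }j. \tag{11}$$
Here $z,z',z''$ are the reductions of the entries $(i^+,j^+)$, $(i^+,j^-)$ and $(j^-,i^+)$. We claim that some $\psi^\pm$ satisfy
$$\sum_mq_m\mathbb E_m\big[(1-z)e^\Delta\big]+\mathbb E_0\big[(1-z')e^d+(1-z'')e^{-d}\big]\le2+q-(1-\varepsilon)\lambda. \tag{12}$$

In Case A, a Neumann series gives $\tilde h>0$ with $M\tilde h\le(1+\varepsilon\lambda/3)R\tilde h$. Average the corresponding versions of (10) and (11), and add them. This gives (12).

In Case B, start with $\tilde h=G\mathbf 1$, which satisfies (10) and (11). Then $e^{\psi^\pm}\ge1/4$, and either gain bound implies that the mean of $e^{\psi^+}$ is at most $2\gamma^2$. Replace $\psi^\pm$ by $\min\{\psi^\pm,4\ln\gamma\}$.

Inequality (11) remains valid. Inequality (10) can fail only at a truncated node, and there by at most $\lambda$. Such nodes form a fraction at most $2/\gamma^2\le\varepsilon$ of $\mathcal X^+$. So (12) holds, and in this case we also have $|\Delta|,|d|\le\ln(4\gamma^4)\le m_0$.

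*Step 2: Adding the cost.* We have $\hat J=\sum_mq_m\mathbb E_mz+4\,\mathbb E_0(z'+z'')$. On a drift link,
$$(1-z)e^\Delta+(1+\varepsilon)z\ge\min\{e^\Delta,1+\varepsilon\}\ge1+\Delta-(\Delta-\varepsilon)_+.$$
For a pair of noise links, define for $t\ge0$
$$\Theta(t)=\min_{z',z''\in[0,\delta]}\big\{(1-z')e^t+(1-z'')e^{-t}+4z'+4z''\big\}-2.$$
Since $\widehat T_m$ is doubly stochastic, $\mathbb E_m\Delta=0$. Adding $(1+\varepsilon)\hat J$ to both sides of (12) therefore gives
$$(1+\varepsilon)\hat J\ge(1-\varepsilon)\lambda+\mathbb E_0\Theta(|d|)-\sum_mq_m\mathbb E_m(\Delta-\varepsilon)_+. \tag{13}$$

*Step 3: The noise term pays for all scales.* The minimum defining $\Theta$ is attained at $z''=0$ and $z'\in\{0,\delta\}$. Using $e^t+e^{-t}-2\ge t^2$, we get
$$\Theta(t)\ge\min\{t^2,(1-\delta)t^2+2\delta\}.$$
In particular, $\Theta(t)\ge\min\{t^2,1\}$ and $\Theta(t)\ge(1-\delta)t^2$. It follows that
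$$\Theta(t)\ge\min\{t^2,t/m_0\}$$
for $t\le m_0$ in both cases, and for all $t$ in Case A. This covers every value of $|d|$ that occurs.

Because the scales are dyadic,
$$\sum_mq_m\,m\Big(t-\frac\varepsilon m\Big)_+\le\frac{\varepsilon t}2\sum_{m>\varepsilon/t}\frac1m\le\min\Big\{t^2,\frac t{m_0}\Big\}. \tag{14}$$
Apply Proposition 2 at each of the finitely many scales, with $\eta=\varepsilon\lambda/2$. Together with (14), it gives
$$\sum_mq_m\mathbb E_m\big[(\Delta-\varepsilon)_+\mathbf 1_{\{\Delta\le B\}}\big]\le\mathbb E_0\Theta(|d|)+\varepsilon\lambda/2. \tag{15}$$

In Case B take $B=m_0$, so that no larger increment occurs. In Case A, (12) gives $\sum_mq_m\mathbb E_me^\Delta\le3/(1-\delta)$. For $B\ge1$, the increments above $B$ thus contribute at most $3Be^{-B}/(1-\delta)$ to the last sum in (13). Choose $B$ to make this at most $\varepsilon\lambda/2$. Neither choice of $B$ depends on the game or the design.

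Now (13) and (15) give $(1+\varepsilon)\hat J\ge(1-2\varepsilon)\lambda$. Substituting $\lambda=(1-15\varepsilon)sY/K$ proves the lemma. ∎

**Remark 4.** Every scale contributes equally to the drift $s$, but the bound (14) does not grow with the number of scales. This lets the noise be cheap in Lemma 2 and still control all jumps in Lemma 3. Inequality (14) is a discrete relative of Nguyen's nonlocal estimate for Sobolev functions [22].

### D. Overall Result

**Theorem 3.** Under Assumption 1, the following hold for every $\eta>0$, even with unit prices and the same limit $\delta$ on all links between distinct nodes.

1. For every $\delta\in(0,1)$, it is NP-hard to achieve the ratio $\alpha(\delta)-\eta$ for Problem 1 with the stability requirement alone. The same holds with either or both gain requirements, for every fixed $\gamma\ge\gamma_0(\delta,\eta)$.
2. For $\delta=1$ and every fixed $\gamma\ge\gamma_0(\eta)$, it is NP-hard to achieve the ratio $(1-\eta)\ln\gamma$ with either or both gain requirements. This remains true if the returned design only has to meet them with $\gamma^2$ in place of $\gamma$.

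*Proof.* Fix the parameters of Section V-C. Then choose $\zeta$ as in Lemmas 2 and 3, and $n$ as in Assumption 1. The network (9) has $2|V|K^n$ nodes and rational data, and is computable in polynomial time. The cost bounds in the two lemmas differ by the factor
$$\frac{1-18\varepsilon}{1+17\varepsilon}\cdot\frac Y{1-e^{-Y}}. \tag{16}$$
After division by $16$, the design of Lemma 2 has both gains at most $16e^Y/(\nu\beta)$. If this is at most $\gamma$, or if only stability is required, that design is feasible. An algorithm with a ratio below (16), run with a sufficiently small constant tolerance, then distinguishes the two kinds of games.

In Case A, take $\varepsilon$ small and $Y$ close to $\ln\frac1{1-\delta}$. Then (16) exceeds $\alpha(\delta)-\eta$. Put $\gamma_0=16e^Y/(\nu\beta)$.

In Case B, fix $\varepsilon$. Then $k$ and $\ell$ are $O(\sqrt{\ln\gamma})$, $m_0=O(\ln\gamma)$, and $\beta$ is bounded away from zero. Hence, for large $\gamma$,
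$$\ln\frac{16e^Y}{\nu\beta}\le(1-\varepsilon)\ln\gamma+O(\sqrt{\ln\gamma})\le\ln\gamma.$$
If $\varepsilon$ is small enough in terms of $\eta$, then (16) exceeds $(1-\eta)\ln\gamma$ for all large $\gamma$. ∎

## VI. Consequences

Theorems 1 and 3 give the following thresholds under UGC. The limits $0.9$ and $0.95$ are used in the experiments of [1].

| Reduction limit $\delta$ | 0.5 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|
| Best ratio $\alpha(\delta)$ | 1.386 | 2.558 | 3.153 | 4.652 |

Unless UGC fails or P = NP, no polynomial-time LMI scheme, hierarchical or iterative, can guarantee a smaller constant. These are worst-case statements, and particular networks may be much easier. For example, if $M$ is required to be symmetric, stability is a semidefinite constraint on $R-M$ and the stabilization problem is convex.

The proof also determines the threshold for a family of nonlinear costs.

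**Corollary 1.** Let $0<\delta<1$, and let $f$ be continuous with $z\le f(z)\le\ln\frac1{1-z}$ on $[0,\delta]$. For the cost $\sum c_{ij}\bar M_{ij}f(z_{ij})$, the algorithm of Theorem 1 has ratio
$$\alpha_f=\sup_{0<z\le\delta}\frac{-\ln(1-z)}{f(z)}.$$
Under Assumption 1, every smaller constant is NP-hard to achieve, even for stability alone.

*Proof.* For the upper bound, use $f(z)\le y\le\alpha_ff(z)$ in the proof of Theorem 1. Lemma 3 remains valid because $f(z)\ge z$. Lemma 2 uses only the reductions $0$ and $1-e^{-Y}$, so its cost factor becomes $f(1-e^{-Y})$. Choose $Y$ near the supremum. ∎

Within this family, and under the same assumptions, the logarithmic cost is therefore the only one that can be approximated arbitrarily well.

## VII. Conclusion

For directed mean-field SIS networks with linear reduction costs, we determined under UGC the best polynomial-time guarantee for minimal redesign. It is $\alpha(\delta)$ under a reduction limit $\delta<1$. With unlimited reductions it is $(1+o(1))\ln\gamma$ under a mesh-stability gain bound $\gamma$, or under a slightly relaxed $L_2$ gain bound. A fixed robustness requirement thus permits a guarantee that does not depend on the network size. The sharp ratios for the Frobenius and spectral norms, and for an unrelaxed $L_2$ bound with unlimited reductions, are not settled here.
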